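\documentclass[11pt,reprint,notitlepage,nofootinbib,aps,prl]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\tr}[1]{\textnormal{tr}\left[#1\right]}
\newcommand{\ketbra}[2]{\ket{#1}\!\!\bra{#2}}
\newcommand{\lsec}[1]{\textit{#1.---}}

\begin{document}
\title{A Birthday Proof of the PPT Bounds for Purity and Product Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Joint measurements on pairs of copies test the purity of a quantum state at a cost independent of its dimension $d$, whereas measuring the copies one by one takes order $\sqrt d$ of them. Akresh and Beckey recently showed that this limitation holds for all measurements with positive partial transpose (PPT): on $n$ copies, such a measurement tells a Haar random state from the maximally mixed state with bias at most $n(n-1)/(2d)$. We give a simpler proof of their theorem, with the same constant and for all $d$ and $n$. It uses no symmetric subspace, no permutation operators and no trace norms. We randomize the phases of a state and use the orthogonality of monomials, and $n(n-1)/(2d)$ appears as the birthday bound. The same argument gives their accuracy-dependent bound and their product testing bound, the latter without concentration of measure.
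\end{abstract}

\maketitle

\lsec{Introduction} The cost of testing a quantum state depends on how many copies can be measured together. With two at a time, SWAP tests decide from a constant number of samples whether a $d$-dimensional state is pure or far from pure~\cite{ekert}, and whether a pure state on $\C^d\otimes\C^d$ is product or far from product~\cite{HM}. With one at a time, both tasks take $\Theta(\sqrt d)$ samples, even if each measurement may depend on the earlier outcomes~\cite{CCHL,gong,liuwei,beckey}.

These single-copy lower bounds were first proved by analyzing the tree of possible transcripts. One can instead allow every measurement whose effects have positive partial transpose (PPT), a larger class in which adaptivity needs no separate treatment. Harrow~\cite{harrow} obtained $\Omega(d^{1/4})$ for purity testing in this way. Akresh and Beckey~\cite{AB} then reached the optimal $\Omega(\sqrt d)$ for both tasks, and with Leditzky they extended the method to arbitrary Werner states using mixed Schur--Weyl duality~\cite{ABL}.

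The proof in Ref.~\cite{AB} is the simplest we know of for PPT measurements. It reduces the bias to a telescoping sum of trace norms. To bound each norm, it writes the Haar average as a sum of permutation operators, factors that sum over cosets, and transposes the resulting SWAP operators. A commutation relation then splits the operator into two positive parts, whose traces are computed from the dimensions of symmetric subspaces.

Here we show that the Haar average never has to be computed. Random phases in a single basis already suffice, and they can be handled by looking at the signs of exponents. The only numerical estimate in our proof of the purity bound is that $n$ uniform samples from $d$ letters contain a repetition with probability at most $\binom n2/d$.

Several ingredients have precedents. Transposing one register at a time comes from Ref.~\cite{AB}. Bounding acceptance probabilities from one side only, by induction on the number of copies, is how Refs.~\cite{CCHL,beckey} treat product measurements, through inequalities for sums of permutations. Random phase states and collision-free strings are standard in quantum pseudorandomness~\cite{JLS,BS}, where they are used to approximate Haar moments. Ananth, Gulati and Lin~\cite{AGL} combined collision-free strings with partial transposition in a two-party problem, by a trace-norm estimate. Our contribution is Lemma~\ref{lem:phases} below, which takes the place of all such computations.

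\lsec{Property Testing and the PPT Relaxation} An $\varepsilon$-tester for a property is a measurement $\{M,\Id-M\}$ on $n$ copies of a state. It must accept with probability at least $2/3$ when the state has the property, and at most $1/3$ when the state is at trace distance at least $\varepsilon$ from every state that has it~\cite{MdW}. The \emph{bias} of a measurement between two ensembles is the absolute difference of its average acceptance probabilities. A tester has bias at least $1/3$ between any ensemble of the first kind of state and any ensemble of the second.

Write $\Gamma_S$ for transposition of the registers in $S\subseteq[n]$. We call an operator $M$ \emph{PPT} if
\begin{align}
M^{\Gamma_S}\succeq0\qquad\text{for all }S\subseteq[n],
\end{align}
and we call a measurement \emph{PPT-BOTH} if $M$ and $\Id-M$ are PPT. The effects of an adaptive single-copy protocol are sums of tensor products of positive operators, so every such protocol is PPT-BOTH.

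\lsec{Purity Testing} Put $\psi=\ketbra\psi\psi$ and
\begin{align}
\sigma^{(n)}\coloneqq\underset{\ket\psi\sim\mathrm{Haar}}{\E}\left[\psi^{\otimes n}\right],
\qquad \tau_d\coloneqq\Id/d .
\end{align}
The state $\tau_d$ lies at trace distance $1-1/d$ from each pure state, so a purity tester must tell $\sigma^{(n)}$ from $\tau_d^{\otimes n}$. The following is Theorem~1 of Ref.~\cite{AB}.

\begin{theorem}[PPT-BOTH purity testing]\label{thm:purity}
Let $d,n\geq2$. If $\{M,\Id-M\}$ is PPT-BOTH on $(\C^d)^{\otimes n}$, then
\begin{align}
\abs{\tr{M\left(\sigma^{(n)}-\tau_d^{\otimes n}\right)}}\leq\frac{n(n-1)}{2d}.
\end{align}
Hence a PPT-BOTH purity tester with constant bias needs $n=\Omega(\sqrt d)$ samples.
\end{theorem}

We describe the idea here and give the full proof in the End Matter. Take independent uniform phases $z_1,\dots,z_d$ on the unit circle and set
\begin{align}\label{eq:phase-state}
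\ket{\psi_z}\coloneqq\frac1{\sqrt d}\sum_{a=1}^d z_a\ket a .
\end{align}
Transposing the last copy of $\psi_z$ conjugates its phases, so the string $x\in[d]^n$ now carries the monomial
\begin{align}
z_{x_1}\cdots z_{x_{n-1}}/z_{x_n}.
\end{align}
If the letter $x_n$ has not occurred earlier in $x$, it can be read off from this monomial, because it labels the only variable with a negative exponent. Averaging over the phases destroys all coherence between different monomials. On these strings, then, the average has in effect measured the last register. The remaining strings contribute a nonnegative amount, since $M$ is PPT. Repeating this for each register gives
\begin{align}\label{eq:one-sided}
\E_z\,\tr{M\psi_z^{\otimes n}}\geq\frac1{d^n}\sum_{x\in\DC_n}\braket{x|M|x},
\end{align}
where $\DC_n\subseteq[d]^n$ is the set of strings with no repeated letter. The right side is $\tr{M\tau_d^{\otimes n}}$ with the collisions left out, which costs at most $\binom n2/d$. Since the basis was arbitrary, we may average over it, and this turns $\psi_z$ into a Haar random state.

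A single step of the same argument recovers Proposition~2 of Ref.~\cite{AB}, as we show in the Supplemental Material.

\begin{proposition}[Dependence on $\varepsilon$]\label{prop:eps}
Let $0<\varepsilon\leq1-1/d$. A PPT-BOTH $\varepsilon$-tester for purity satisfies $n(n-1)\geq(d-1)/(3\varepsilon)$, so $n=\Omega(\sqrt{d/\varepsilon})$.
\end{proposition}

\lsec{Product Testing} Now each register holds a pure state on $\C^d\,\tilde\otimes\,\C^d$, where $\tilde\otimes$ marks the tensor product between the halves $A$ and $B$ of one copy. Partial transposition of a register acts on both halves. The task is to decide whether the state is product.

Ref.~\cite{AB} compares random product states with Haar random states on $\C^{d^2}$, and invokes concentration of measure to show that most of the latter are far from product. We can use maximally entangled states instead. Each is at distance exactly $\sqrt{1-1/d}$ from the pure product states, the largest distance possible. This gives Theorem~3 of Ref.~\cite{AB} with an explicit constant.

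\begin{theorem}[PPT-BOTH product testing]\label{thm:product}
Let $d,n\geq2$. There are an ensemble of product states and an ensemble of maximally entangled states on $\C^d\,\tilde\otimes\,\C^d$ between which every PPT-BOTH measurement on $n$ copies has bias at most $n(n-1)/d$. Hence, for $0<\varepsilon\leq\sqrt{1-1/d}$, a PPT-BOTH $\varepsilon$-tester for productness needs $n=\Omega(\sqrt d)$ samples.
\end{theorem}

The two ensembles are
\begin{align}\label{eq:ensembles}
\ket{\psi_z}\tilde\otimes\ket{\psi_{z'}}
\quad\text{and}\quad
\frac1{\sqrt d}\sum_{a=1}^d z_a\ket a\tilde\otimes\ket{f(a)},
\end{align}
where $z'$ is an independent copy of $z$ and $f$ is a uniformly random bijection of $[d]$. Until a letter repeats, both behave like a source of independent uniform pairs of letters.

\lsec{Conclusion and outlook} The PPT bounds for purity and product testing are birthday bounds. They follow from one inequality, which uses only diagonal unitaries. Sorting monomials by the signs of their exponents can be seen as an abelian counterpart of the split into polynomial and non-polynomial sectors in Ref.~\cite{ABL}.

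The inequality applies to every product input, and in the Supplemental Material we use this to recover the $\Omega(\sqrt d)$ bound of Ref.~\cite{ABL} for all unitarily invariant properties. It does not cover the entangled Werner states treated in that work. It would be interesting to know whether their data-hiding bound also has a proof without representation theory.

\onecolumngrid
\section{End Matter}
\twocolumngrid

\lsec{Preliminaries} A bar denotes entrywise complex conjugation. We use three facts. The identities in the first two are immediate when $M$ is a tensor product, and hold in general by linearity.

(i) The expectation of $M$ in a vector $\ket u\otimes\ket t$, with $\ket t$ in the last register, equals the expectation of $M^{\Gamma_n}$ in $\ket u\otimes\ket{\bar t}$.

(ii) If $M$ is PPT and $K=K_1\otimes\cdots\otimes K_n$, with the $K_i$ possibly rectangular, then $K^\dagger MK$ is PPT. Indeed, $(K^\dagger MK)^{\Gamma_S}=K_S^\dagger M^{\Gamma_S}K_S$, where $K_S$ has $\bar K_i$ in place of $K_i$ for $i\in S$.

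(iii) Distinct monomials $z_1^{k_1}\cdots z_d^{k_d}$, $k\in\mathbb Z^d$, are orthogonal under $\E_z$, because $\E_z\,z_a^j=0$ for every integer $j\neq0$.

\lsec{Purity Testing} We first deduce Theorem~\ref{thm:purity} from Eq.~\eqref{eq:one-sided}. By a union bound over pairs of positions, a uniform string lies outside $\DC_n$ with probability at most $\gamma\coloneqq n(n-1)/(2d)$. As $\braket{x|M|x}\leq1$, Eq.~\eqref{eq:one-sided} gives
\begin{align}
\E_z\,\tr{M\psi_z^{\otimes n}}\geq\tr{M\tau_d^{\otimes n}}-\gamma .
\end{align}
By (ii) we may replace $M$ with $(U^\dagger)^{\otimes n}MU^{\otimes n}$ for any unitary $U$, and the right side does not change. For Haar random $U$ the state $U\ket{\psi_z}$ is Haar random, so averaging yields
\begin{align}
\tr{M\sigma^{(n)}}\geq\tr{M\tau_d^{\otimes n}}-\gamma .
\end{align}
This inequality for $M$ and for $\Id-M$ is Theorem~\ref{thm:purity}.

It remains to prove Eq.~\eqref{eq:one-sided}. Let $Z=\operatorname{diag}(z_1,\dots,z_d)$, and for a vector $\ket v$ on $n$ registers put
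\begin{align}
F(M,v)\coloneqq\E_z\bra v(Z^\dagger)^{\otimes n}MZ^{\otimes n}\ket v .
\end{align}
Eq.~\eqref{eq:one-sided} is the case $\ket v=\ket+^{\otimes n}$ of the next lemma, where $\ket+=d^{-1/2}\sum_a\ket a$.

\begin{lemma}\label{lem:phases}
If $M$ is PPT and $\ket v\in(\C^d)^{\otimes n}$ is a product vector, not necessarily normalized, then
\begin{align}
F(M,v)\geq\sum_{x\in\DC_n}\abs{v_x}^2\braket{x|M|x},
\end{align}
where $v_x=\braket{x|v}$.
\end{lemma}

\begin{proof}
For $n=1$, (iii) gives equality. For $n\geq2$ write $\ket v=\ket u\otimes\ket t$ with $\ket t\in\C^d$. By (i), $F(M,v)=\E_z\bra wM^{\Gamma_n}\ket w$, where
\begin{align}
\ket w=\sum_{y\in[d]^{n-1}}\sum_{a=1}^d u_y\bar t_a\,\frac{z_{y_1}\cdots z_{y_{n-1}}}{z_a}\ket y\ket a .
\end{align}
For each $a\in[d]$, let $\ket{w_a}$ be the sum of the terms in which $z_a$ has a negative exponent, and let $\ket{w_0}$ be the sum of those with no negative exponent. No term has two negative exponents, so these $d+1$ vectors add up to $\ket w$, and no two of them share a monomial. The cross terms therefore vanish by (iii). Since $M^{\Gamma_n}\succeq0$, dropping $\ket{w_0}$ gives
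\begin{align}
F(M,v)\geq\sum_{a=1}^d\E_z\bra{w_a}M^{\Gamma_n}\ket{w_a}.
\end{align}
The terms of $\ket{w_a}$ are those whose last letter is $a$ and whose $y$ avoids $a$. Thus $\ket{w_a}=\bar t_a\bar z_a\,Z^{\otimes(n-1)}\ket{u^a}\otimes\ket a$, where $\ket{u^a}\coloneqq(\Id-\ketbra aa)^{\otimes(n-1)}\ket u$ is again a product vector. By (i), the last inequality reads
\begin{align}\label{eq:step}
F(M,v)\geq\sum_{a=1}^d\abs{t_a}^2F(M_a,u^a),
\end{align}
with $M_a\coloneqq(\Id\otimes\bra a)M(\Id\otimes\ket a)$, which is PPT by (ii). By induction, the $a$-th summand is at least the sum of $\abs{u_yt_a}^2\braket{y,a|M|y,a}$ over the $y\in\DC_{n-1}$ that avoid $a$. These pairs $(y,a)$ are exactly the strings in $\DC_n$.
\end{proof}

This completes the proof of Theorem~\ref{thm:purity}.

\lsec{Product Testing} Let $L$ be a linear functional, and let $\omega$ be a state with $\tr{M\omega}\geq L(M)$ for all PPT $M$. Applying this to both effects of a PPT-BOTH measurement gives
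\begin{align}\label{eq:sandwich}
L(M)\leq\tr{M\omega}\leq L(M)+1-L(\Id).
\end{align}
So the bias between any two such states is at most $1-L(\Id)$. We take
\begin{align}
L(M)\coloneqq\frac1{d^{2n}}\sum_{x,y\in\DC_n}\braket{x,y|M|x,y},
\end{align}
where $x$ lists the letters of the $A$ halves and $y$ those of the $B$ halves. Then $L(\Id)\geq1-2\gamma$. Theorem~\ref{thm:product} follows once we check that a PPT operator $M$ has average expectation at least $L(M)$ on $n$ copies of each ensemble in Eq.~\eqref{eq:ensembles}.

For the product ensemble, fix $z'$. Inserting $\ket{\psi_{z'}}$ into every $B$ half of $M$ leaves an operator on the $A$ halves, which is PPT by (ii). Eq.~\eqref{eq:one-sided} bounds the average over $z$ from below by a sum over $x\in\DC_n$ with weights $d^{-n}$. For each $x$, inserting $\ket x$ into the $A$ halves of $M$ leaves a PPT operator on the $B$ halves. A second use of Eq.~\eqref{eq:one-sided}, now for $z'$, gives $L(M)$.

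For the entangled ensemble, fix $f$ and apply Lemma~\ref{lem:phases} in local dimension $d^2$ to $n$ copies of $d^{-1/2}\sum_a\ket a\tilde\otimes\ket{f(a)}$. The average over the phases is at least
\begin{align}
\frac1{d^n}\sum_{x\in\DC_n}\braket{x,f(x)|M|x,f(x)},
\end{align}
with $f$ applied letter by letter. For random $f$, the string $f(x)$ is uniform on $\DC_n$, so it takes each value there with probability at least $d^{-n}$. The average over $f$ is therefore at least $L(M)$, and Theorem~\ref{thm:product} is proved.

The bound for the particular ensembles of Ref.~\cite{AB} follows as well. The state $\tau_{d^2}^{\otimes n}$ also satisfies Eq.~\eqref{eq:sandwich}, so its bias against our product ensemble is at most $2\gamma$. Rotating $A$ and $B$ by independent Haar unitaries gives the same bound for products of two Haar random states. By Theorem~\ref{thm:purity} in dimension $d^2$, the bias between these and Haar random states on $\C^{d^2}$ is at most $2\gamma+\gamma/d=O(n^2/d)$.

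\onecolumngrid
\appendix
\section{Supplemental Material}
\subsection{Purity Testing Details}

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
We first show that, for Haar random $\psi$ and a PPT-BOTH measurement $\{N,\Id-N\}$ on $m$ registers,
\begin{align}\label{eq:one-copy}
\abs{\E_\psi\,\tr{N\left(\psi^{\otimes(m-1)}\otimes(\psi-\tau_d)\right)}}\leq\frac{m-1}d .
\end{align}
For $m=1$ both sides vanish. For $m\geq2$, let $\ket u=\ket+^{\otimes(m-1)}$ and $L(N)\coloneqq d^{-1}\sum_aF(N_a,u^a)$. For every PPT operator $N$,
\begin{align}
\E_z\,\tr{N\psi_z^{\otimes m}}\geq L(N)
\qquad\text{and}\qquad
\E_z\,\tr{N\left(\psi_z^{\otimes(m-1)}\otimes\tau_d\right)}=\frac1d\sum_{a=1}^dF(N_a,u)\geq L(N).
\end{align}
The first inequality is Eq.~\eqref{eq:step}. The second follows from (iii) and $N_a\succeq0$, because $Z^{\otimes(m-1)}\ket{u^a}$ consists of the terms of $Z^{\otimes(m-1)}\ket u$ that do not involve $z_a$. Since $L(\Id)=(1-1/d)^{m-1}\geq1-(m-1)/d$, Eq.~\eqref{eq:sandwich} gives Eq.~\eqref{eq:one-copy} with $\psi_z$ in place of $\psi$. Conjugating $N$ by $U^{\otimes m}$ and averaging over $U$ gives it for Haar random $\psi$.

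As in Ref.~\cite{AB}, we now compare $\psi$ with $\rho=(1-\delta)\psi+\delta\tau_d$, where $\delta=\varepsilon d/(d-1)\leq1$. The largest eigenvalue of $\rho$ is $1-\varepsilon$, so $\rho$ is at trace distance at least $\varepsilon$ from every pure state. Changing one copy at a time,
\begin{align}
\psi^{\otimes n}-\rho^{\otimes n}=\delta\sum_{j=1}^n\psi^{\otimes(j-1)}\otimes(\psi-\tau_d)\otimes\rho^{\otimes(n-j)} .
\end{align}
Expand each $\rho$ as a mixture of $\psi$ and the basis states $\ketbra aa$, with weights that do not depend on $\psi$. By (ii), inserting basis states into some registers of a PPT-BOTH measurement leaves a PPT-BOTH measurement on the other $m\leq n$ registers. After reordering these registers, Eq.~\eqref{eq:one-copy} applies to each term of the mixture. A tester must therefore satisfy
\begin{align}
\frac13\leq\abs{\E_\psi\,\tr{M\left(\psi^{\otimes n}-\rho^{\otimes n}\right)}}\leq\delta n\,\frac{n-1}d=\frac{\varepsilon\,n(n-1)}{d-1},
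\end{align}
which is the claim.
\end{proof}

\subsection{Unitarily Invariant Properties}

Let $\rho$ be any state on $\C^d$, and rotate it to a state $\rho'$ that is diagonal in the Fourier basis. Then $\rho'^{\otimes n}$ is a mixture of product vectors $\ket v$ with $\abs{v_x}^2=d^{-n}$ for every $x$. By Lemma~\ref{lem:phases}, Eq.~\eqref{eq:one-sided} holds with $Z\rho'Z^\dagger$ in place of $\psi_z$. The deduction of Theorem~\ref{thm:purity} then goes through unchanged, and shows that every PPT-BOTH measurement satisfies
\begin{align}
\abs{\underset{U\sim\mathrm{Haar}}{\E}\tr{M(U\rho U^\dagger)^{\otimes n}}-\tr{M\tau_d^{\otimes n}}}\leq\frac{n(n-1)}{2d}.
\end{align}
Suppose that a property is unitarily invariant, that some state has it, and that some other state is $\varepsilon$-far from it. A tester has bias at least $1/3$ between the unitary orbits of these two states, so $n(n-1)\geq d/3$. This recovers Corollary~III.4 of Ref.~\cite{ABL}.

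\end{document}
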